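# The Regret Frontier for Sequential Decision Problems with Missing Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-armed bandits whose rewards are missing at random given covariates, with nuisance functions fitted by an arbitrary learner. Palomba (2025) bounds the regret by $\underline q^{-1}\sqrt{AT\ln(AT/\delta)}$, where $\underline q$ is the smallest observation probability, provided that the product of the nuisance errors is known and decays faster than $n^{-1/2}$. I remove both requirements and characterize, up to universal constants, all the worst-case guarantees that are attainable for every learner. One family of index policies attains all of them. If the product decays as $n^{-\alpha}$, the minimax regret is $\sqrt{AT\ln(1/\delta)/\underline q}+A^\alpha T^{1-\alpha}$, capped at $T$. If $\alpha$ is unknown, a single policy keeps the $\sqrt T$ rate for $\alpha\ge1/2$ and has regret $T^{1-\alpha/(2-2\alpha)}$ for $\alpha<1/2$, and this trade-off cannot be improved. The lower bounds hold with i.i.d. data and a known learner trained on those data.

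## 1 Introduction

A decision-maker who experiments online often sees the outcomes of only some of her decisions. When covariates explain which outcomes go missing, a doubly-robust estimator corrects for the selection. It needs two nuisance functions, the probability of observing the reward and the conditional mean reward, and it leaves a bias bounded by the product of their estimation errors.

Consider an agency that tries several job-search programs and measures earnings through a voluntary survey. It can fit both functions on administrative records by machine learning. However, it does not observe the errors of these fits, and with many covariates the errors may shrink slowly. A good program may then look bad for a long time, and the agency must decide how long to keep trying it.

Palomba (2025, Theorem 2) addresses this problem with the doubly-robust upper confidence bound algorithm (DR-UCB). With $A$ actions, $T$ rounds and $\bar\sigma$-sub-Gaussian rewards, that theorem gives a high-probability regret bound of order
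$$\frac{\bar\sigma}{\underline q}\sqrt{AT\ln(AT/\delta)}.$$
It assumes that the product of the errors after $n$ pulls is $O(n^{-\alpha})$ with $\alpha>1/2$, and the errors themselves enter the bonus term. The accompanying lower bound, of order $\sqrt{AT}$, reflects neither missingness nor nuisance estimation.

In this paper, the errors may follow any nonincreasing profile, which may differ across actions. I introduce a policy whose bonus depends on one exploration budget per action, and I bound its regret under all profiles at once (Theorem 1). I then prove a converse: for every policy, some choice of budgets does as well, up to a universal constant, under all profiles at once (Theorem 2). Together these results give the minimax regret in closed form (Theorem 3).

The table shows the case of an error product $n^{-\alpha}$. Here $\sigma^2$ only needs to bound a conditional variance.

| | DR-UCB | This paper, $\alpha$ known | This paper, $\alpha$ and $T$ unknown |
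|---|---|---|---|
| $\alpha>1/2$ | $\frac{\bar\sigma}{\underline q}\sqrt{AT\ln(AT/\delta)}$ | $\sigma\sqrt{AT\ln(1/\delta)/\underline q}$ | $\sigma\sqrt{AT\ln(1/\delta)/\underline q}$ |
| $\alpha=1/2$ | not covered | as above | as above |
| $\alpha<1/2$ | not covered | as above, plus $A^\alpha T^{1-\alpha}$ | $O(T^{1-\alpha/(2-2\alpha)})$ |

The bounds for known $\alpha$ are minimax optimal in all parameters. The last exponent is the best available to a policy that keeps the $\sqrt T$ rate for $\alpha>1/2$, even when both fits are consistent (Theorem 4).

### 1.1 Related Work

The closest work is Palomba (2025), whose model I use. Guinet, Amin and Jaillet (2022) study reward-independent censoring. Mahrooghi et al. (2024) allow missingness to depend on a finitely supported covariate. For large $T$, they obtain regret $O(\sqrt{T\ln T\sum_a\mathbb E[1/q_a(X_a)]})$. A square-root dependence on the observation probability is therefore known in settings where nuisance estimation is asymptotically negligible.

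For offline estimation with given fits, Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that the product of errors is unimprovable. Gu (2026) and Hu and Simchi-Levi (2026) obtain finer rates in the partial linear model. These results concern one sample size. A regret trade-off requires errors that stay hidden for a prescribed number of pulls and are then corrected by the learner. My construction achieves this by combining a sequential test with a joint perturbation of the two nuisances, in the manner of Robins et al. (2009).

Adaptation frontiers are known for unknown smoothness (Hadiji, 2019), range (Hadiji and Stoltz, 2023) and moments (Genalti and Metelli, 2026). I borrow their idea of hiding a good action where a policy explores little, and I do not claim the trade-off in the noise level as new. Wang et al. (2024) obtain related trade-offs under adversarial attacks, where an attack budget $d$ resembles the profile $\min\{1,d/n\}$. Their adversary alters observations, so their lower bounds do not apply to i.i.d. data.

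The algorithm uses several existing devices:

- the doubly-robust estimator (Robins, Rotnitzky and Zhao, 1994), with normalized weights (Robins et al., 2007);
- medians of group estimates (Bubeck, Cesa-Bianchi and Lugosi, 2013);
- a bonus inversely proportional to the number of pulls (Simchi-Levi, Zheng and Zhu, 2022).

Bounding regret through the largest shortfall of the best action's index is familiar from the analysis of MOSS (Audibert and Bubeck, 2009).

### 1.2 Organization of the Paper

Section 2 sets out the model and the algorithm. Section 3 states the upper bound, the lower bound and their consequences for nuisance estimation. Section 4 discusses limitations. The supplement contains all proofs.

### 1.3 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. The symbols $O$, $o$ and $\Omega$ describe limits in which all parameters other than the horizon or sample size are fixed. I write $x_+=\max\{x,0\}$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $\mathrm{clip}_c$ is the projection onto $[-c,c]$. Throughout, $\delta\in(0,1/8]$ and $L:=\ln(1/\delta)$.

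## 2 Problem Setup and Preliminaries

**Setting.** There are $A\ge2$ actions, also called arms. Arm $a$ has an i.i.d. sequence $(R_{a,i},C_{a,i},X_{a,i})_{i\ge1}$ of rewards, binary observation indicators and covariates, with law $\nu_a$. The sequences are independent across arms. The $i$th pull of $a$ reveals $O_{a,i}=(X_{a,i},C_{a,i},C_{a,i}R_{a,i})$.

**Assumption 1 (Ignorability).** For each $a$, with constants $\underline q_a>0$ and $\sigma_a\ge1$, almost surely
$$\mathbb E[R_a\mid X_a,C_a]=\theta_a(X_a)\in[-1,1],\qquad q_a(X_a):=\mathbb E[C_a\mid X_a]\ge\underline q_a,\qquad \mathbb V[R_a\mid X_a,C_a=1]\le\sigma_a^2 .$$

The bound on $\theta_a(\cdot)$ fixes the unit of measurement. Let $\theta_a:=\mathbb E[R_a]$ and $v_a:=\sigma_a^2/\underline q_a$.

**Decision-maker.** A policy $\pi$ chooses $A_t$ using past observations and a random seed. It has access to a *learner*, which maps $O_{a,1},\dots,O_{a,i-1}$, and possibly an independent auxiliary sample, to functions $\hat q_{a,i}$ with values in $[\underline q_a,1]$ and $\hat\theta_{a,i}$ with values in $[-1,1]$. For a set $I$ of pulls, define
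$$\mathsf{Err}^q_a(I)^2=\frac1{|I|}\sum_{i\in I}\Big(\frac{q_a(X_{a,i})}{\hat q_{a,i}(X_{a,i})}-1\Big)^2,\qquad 
\mathsf{Err}^\theta_a(I)^2=\frac1{|I|}\sum_{i\in I}\big(\hat\theta_{a,i}(X_{a,i})-\theta_a(X_{a,i})\big)^2 .$$
I write $\mathsf{Err}^q_a(n)$ and $\mathsf{Err}^\theta_a(n)$ when $I=\{n+1,\dots,2n\}$. An *error profile* is any nonincreasing function $r_a:\mathbb N\to[0,1]$.

**Assumption 2 (Nuisance errors).** The following event has probability at least $1-\delta/2$:
$$\mathcal E:=\big\{\min\{1,\mathsf{Err}^q_a(n)\,\mathsf{Err}^\theta_a(n)\}\le r_a(n)\ \text{ for all }a\text{ and }n\big\}.$$

No rate is imposed, and either fit may be inconsistent. Given the learner, $\delta$ and $(\underline q_a)_a$, let $\mathcal C(\sigma,r)$ be the class of bandits $\nu=(\nu_a)_a$ that satisfy both assumptions.

**Regret.** Let $P_a(t)$ count the pulls of $a$ before round $t$. Put $T_a:=P_a(T+1)$ and $\Delta_a:=\max_{a'}\theta_{a'}-\theta_a$. The pseudo-regret is $\mathsf{Regret}_T=\sum_a\Delta_aT_a\le 2T$. The worst-case regret over a class $\mathcal C$ is the best high-probability bound valid on it:
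$$\overline{\mathsf{Regret}}_T(\pi;\mathcal C):=\min\{x\ge0:\ \mathbb P_\nu[\mathsf{Regret}_T\le x]\ge1-\delta\ \text{ for all }\nu\in\mathcal C\}.$$

**Goal.** The decision-maker does not know $r$, so she cares about her worst-case regret on all the classes $\mathcal C(\sigma,r)$ together. I describe the attainable guarantees through a vector of budgets $\mathbf b\in(0,\infty)^A$. Define
$$\eta_a(b):=\sup_{n\ge1}\Big(r_a(n)-\frac bn\Big)_+,\qquad 
\Gamma(\mathbf b):=\min\Big\{1,\ \max_a\Big[\frac{Lv_a}{b_a}+\eta_a(b_a)\Big]\Big\},$$
$$\Phi_T(\mathbf b;\sigma,r):=\sum_ab_a+T\,\Gamma(\mathbf b).$$
Intuitively, $b_a$ is the regret spent on checking arm $a$, and $\eta_a(b)$ is the bias that a bonus $b/n$ fails to cover. The quantity $\Gamma(\mathbf b)$ is the largest gap that can remain undetected.

### 2.1 Algorithm

Let $W_{a,i}=C_{a,i}/\hat q_{a,i}(X_{a,i})$. For a set $I$ of consecutive pulls, the mean reward estimator is
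$$\widehat R_a(I):=\frac1{|I|}\sum_{i\in I}\hat\theta_{a,i}(X_{a,i})+\mathrm{clip}_2\left(\frac{\sum_{i\in I}W_{a,i}\big(R_{a,i}-\hat\theta_{a,i}(X_{a,i})\big)}{\max\{|I|,\ \sum_{i\in I}W_{a,i}\}}\right).$$

Set $p=\lceil\ln(2/\delta)\rceil\le2L$, $m=8p$ and $n_k=m2^k$. *Block* $k\ge0$ of an arm consists of its pulls $n_k+1,\dots,2n_k$, split into $m$ consecutive groups of size $2^k$. Let $\widehat R_{a,k}$ be a median of the $m$ group estimates, projected onto $[-1,1]$.

> **Algorithm 1: Budgeted doubly-robust policy $\pi^{\mathbf b}$**
>
> *Input:* $\delta$, a learner, and positive nondecreasing budgets $b_a(t)$.
>
> *Initialization:* pull each arm $2m$ times.
>
> *Each later round $t$:* let $k_a(t)$ be the last completed block of arm $a$, and pull
> $$A_t\in\arg\max_a\Big\{\widehat R_{a,k_a(t)}+\frac{20\,b_a(t)}{P_a(t)}\Big\}.$$

I call the maximand the *index* of arm $a$. By construction, $2n_k\le P_a(t)<4n_k$ for $k=k_a(t)$.

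## 3 Multi-armed Bandits with Missing Data and Unknown Nuisance Errors

### 3.1 Upper Bound

The usual doubly-robust estimator can have variance of order $\underline q_a^{-2}/|I|$ when $\hat q$ is wrong. The normalization above reduces this to order $\underline q_a^{-1}/|I|$ for every learner, while preserving the product form of the bias. Let $\mathcal F_{a,i}$ be generated by the auxiliary sample and the first $i$ draws of arm $a$.

**Lemma 1.** Let Assumption 1 hold and $I=\{i_0+1,\dots,i_0+n\}$. There is an $\mathcal F_{a,i_0+n}$-measurable $\xi\ge0$ such that
$$|\widehat R_a(I)-\theta_a|\le\mathsf{Err}^q_a(I)\,\mathsf{Err}^\theta_a(I)+\xi,\qquad \mathbb E[\xi^2\mid\mathcal F_{a,i_0}]\le49v_a/n .$$

The first main result bounds the regret of one policy on all classes.

**Theorem 1.** For every learner, all budgets, every $T$ and every $(\sigma,r)$,
$$\overline{\mathsf{Regret}}_T(\pi^{\mathbf b};\mathcal C(\sigma,r))\lesssim\sum_ab_a(T)+\sum_{t=1}^T\Gamma(\mathbf b(t)).$$
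For budgets that are constant in time, the right side equals $\Phi_T(\mathbf b;\sigma,r)$.

The proof shows that if $\mathcal E$ has any probability $1-\delta_{\mathfrak c}$, the same bound holds with probability at least $1-\delta/2-\delta_{\mathfrak c}$. A particular choice of budgets gives the direct improvement of the DR-UCB guarantee.

**Corollary 1.** Suppose that $\sigma_a=\sigma$, $\underline q_a=\underline q$ and $r_a(n)\le Dn^{-\alpha}$ for all $a$, with $\alpha>0$. Take $b_a(t)=\sigma\sqrt{Lt/(A\underline q)}$, which does not involve $T$, $D$ or $\alpha$. Then, for every $T$,
$$\overline{\mathsf{Regret}}_T(\pi^{\mathbf b};\mathcal C(\sigma,r))\lesssim\sigma\sqrt{\frac{AT\ln(1/\delta)}{\underline q}}+\mathsf{Rem}_T .$$
The remainder is $o(\sqrt T)$ if $\alpha>1/2$, at most $D^2\sqrt{AT\underline q/(L\sigma^2)}$ if $\alpha\ge1/2$, and $O(T^{1-\alpha/(2-2\alpha)})$ if $\alpha<1/2$.

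### 3.2 Lower Bound

The second main result shows that Theorem 1 describes every attainable trade-off. The policy below is arbitrary. It may know $T$ and the learner, and it may ignore the fitted functions.

**Theorem 2.** Let $\underline q_a\le1/2$ for all $a$. There is a learner $\mathcal L_1$, which uses no auxiliary sample and has covariates in $\mathbb R^2$, with the following property. For every $T$ and every policy $\pi$, there is $\mathbf b\in(0,\infty)^A$ such that
$$\overline{\mathsf{Regret}}_T(\pi;\mathcal C(\sigma,r))\gtrsim\Phi_T(\mathbf b;\sigma,r)\qquad\text{for all }(\sigma,r)\text{ simultaneously}.$$

By Theorem 1, $\pi^{\mathbf b}$ then does as well as $\pi$ on every class, up to a universal constant. Equivalently, a family of regret bounds indexed by $(\sigma,r)$ is attainable for every learner, up to a constant, if and only if it dominates a constant multiple of some $\Phi_T(\mathbf b;\cdot,\cdot)$.

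Optimizing the budgets for a single class gives the minimax regret.

**Theorem 3.** Define
$$\Psi_T(\sigma,r):=\min\Bigg\{T,\ \sqrt{T\ln(1/\delta)\sum_a\frac{\sigma_a^2}{\underline q_a}}\ +\max_{n_1+\dots+n_A\le T}\ \sum_an_ar_a(n_a)\Bigg\},$$
where the $n_a$ are nonnegative integers and terms with $n_a=0$ vanish. For every learner,
$$\inf_\pi\overline{\mathsf{Regret}}_T(\pi;\mathcal C(\sigma,r))\lesssim\Psi_T(\sigma,r).$$
In the setting of Theorem 2, the reverse inequality also holds.

For $r_a(n)=n^{-\alpha}$ with $\alpha\in(0,1)$ and $T\ge A$, the maximum is of order $A^\alpha T^{1-\alpha}$. In general it is at least $Tr_a(T)$ for each $a$. Hence regret $O(\sqrt T)$ can be guaranteed for every learner exactly when $r_a(n)=O(n^{-1/2})$ for all $a$.

### 3.3 Nuisance Estimation

The hard bandits behind Theorem 2 have an inconsistent $\hat\theta$. The next result shows that the trade-off persists when both fits converge, however the rate is divided between them.

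Fix $A$, $\delta$, $\sigma$ and $\underline q_a\le1/2$. For $\alpha_q,\alpha_\theta>0$ with $\alpha:=\alpha_q+\alpha_\theta<1$, let $\mathcal C[\alpha_q,\alpha_\theta]$ contain the bandits that satisfy Assumption 1 and, with probability at least $1-\delta/2$,
$$\mathsf{Err}^q_a(n)\le n^{-\alpha_q}\quad\text{and}\quad\mathsf{Err}^\theta_a(n)\le n^{-\alpha_\theta}\qquad\text{for all }a,n .$$

**Theorem 4.** Let $\gamma\in[1/2,1)$, and allow policies to depend on $T$. Part (a) holds for every learner. There is a learner $\mathcal L_2$, using no auxiliary sample, for which (b) and (c) hold.

(a) With $b_a=T^\gamma$, the worst-case regret of $\pi^{\mathbf b}$ is $O(T^\gamma+T^{1-\alpha\gamma/(1-\alpha)})$ on every $\mathcal C[\alpha_q,\alpha_\theta]$.

(b) A policy with worst-case regret $O(T^\gamma)$ on at least one of these classes has worst-case regret $\Omega(T^{1-\alpha\gamma/(1-\alpha)})$ on every $\mathcal C[\alpha_q,\alpha_\theta]$.

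(c) Suppose that, on at least one of these classes, a policy satisfies $\mathbb P[T_a\le w_T/\Delta_a^2]\ge3/4$ for all suboptimal arms, with $w_T=(\ln T)^{O(1)}$. Then its worst-case regret is at least $T/(\ln T)^{O(1)}$ on every class with $\alpha<1/2$.

The hypothesis in (c) is the usual guarantee for a square-root bonus. Such a bonus therefore gives almost linear regret when the error product decays slightly more slowly than $n^{-1/2}$. By contrast, the exponent in Corollary 1 is continuous in $\alpha$.

**Remark 1 (Comparison of assumptions).** The learners allowed here include the independent-batch and sequential schemes of Palomba (2025), fitted arm by arm. When both fits converge to the truth, $\mathsf{Err}^q_a(n)\mathsf{Err}^\theta_a(n)$ is at most $2/\underline q$ times that paper's error product after $2n$ pulls. Corollary 1 then applies with the same $\alpha$.

Under that paper's design-based ignorability, one can take $\sigma^2=\max\{1,\bar\sigma^2\}$. Under its model-based version, one can take $\sigma^2=\max\{1,4\bar\sigma^2\ln(\sqrt2/\underline q)\}$. This follows from Jensen's inequality and the sub-Gaussian bound $\mathbb E[e^{(R-\theta(X))^2/(4\bar\sigma^2)}\mid X,C=1]\le\sqrt2/\underline q$.

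**Remark 2 (One wrong limit).** Palomba (2025) measures errors from the limits of the fits and allows one limit to be wrong. If these limits are known, using them as fits gives $r\equiv0$. If they are unknown, the rate of the correctly specified fit matters on its own. Indeed, with a fixed and wrong $\hat\theta$, that paper's error product is zero. Yet no policy has uniform regret $o(T^{1-\alpha_q})$ when $\hat q$ converges at a rate $\alpha_q<1/2$, as shown at the end of the proof of Theorem 4. This is why I measure errors from the truth.

## 4 Conclusion

For bandits with missing feedback and estimated nuisances, the attainable worst-case guarantees are indexed by one exploration budget per arm. This yields the sharp dependence on the horizon, the confidence level, the observation probabilities and the nuisance errors, together with the cost of not knowing those errors.

The lower bounds concern the worst learner and assume $\underline q_a\le1/2$. Additional structure, such as known smoothness, may allow faster rates. The universal constants are large, and I have not optimized them or studied the algorithm numerically.

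## References

- Audibert, J.-Y., and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Balakrishnan, S., E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.
- Bubeck, S., N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* 59.
- Genalti, G., and A. M. Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Guinet, G., S. Amin and P. Jaillet (2022). Effective dimension in bandit problems under censorship. *NeurIPS*.
- Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- Hadiji, H., and G. Stoltz (2023). Adaptation to the range in K-armed bandits. *JMLR* 24.
- Hu, H., and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
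- Jin, J., and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint.
- Mahrooghi, I., M. Moradi, S. Akbari and N. Kiyavash (2024). Multi-armed bandits with missing outcome. arXiv:2411.05661.
- Palomba, F. (2025). Sequential decision problems with missing feedback. arXiv preprint, July 2025.
- Robins, J., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Robins, J., M. Sued, Q. Lei-Gomez and A. Rotnitzky (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22.
- Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Simchi-Levi, D., Z. Zheng and F. Zhu (2022). A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*.
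- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Wang, X., et al. (2024). Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.

---

# Supplement

## SA1 Constructions and Auxiliary Lemmas

### SA1.1 Block Estimates

The first lemma controls all blocks together without losing a logarithm in $T$.

**Lemma SA-1.** Let Assumption 1 hold and put $\kappa_a:=4300\,p\,v_a$. There are random variables $Z_{a,k}\ge0$ such that, on $\mathcal E$,
$$|\widehat R_{a,k}-\theta_a|\le4r_a(n_k)+Z_{a,k}\qquad\text{for all }a,k .$$
Moreover, for all $b,y>0$,
$$\Big\|\sup_k(Z_{a,k}-b/n_k)_+\Big\|_p\le\frac{10\kappa_a}{b},\qquad \Big\|\sup_kn_k(Z_{a,k}-y)_+\Big\|_p\le\frac{10\kappa_a}{y}.$$

### SA1.2 Hard Bandits and Their Learners

Assume $\underline q_a\le1/2$ and put $\bar q_a:=\frac43\underline q_a\le\frac23$. Covariates lie in $[-\frac12,0]\times[0,1]$, and their second coordinate is uniform. Its binary digits give independent fair signs $\varepsilon_\omega$, which I index by the integer triples $\omega=(j,k,l)$ with $j\ge1$ and $k,l\ge2$. Each $\omega$ has amplitudes $c=2^{-k}$ and $s=2^{-l}$.

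**Baseline bandits.** For $\mu\in[-\frac12,0]^A$ with $\max_a\mu_a=0$, define $\nu^\mu$ as follows. The first coordinate of $X_a$ equals $\mu_a$, the indicator $C_a$ is Bernoulli with mean $\bar q_a$, and $R_a=\mu_a+Y/2$ for a fair sign $Y$. The variables $X_a$, $C_a$ and $Y$ are independent.

**Perturbed bandits.** The bandit $\nu^{\mu,a,\omega}$ changes only the law of $(C_a,Y)$ given $X_a$ on arm $a$. The two variables are conditionally independent, with
$$q_a(X_a)=\bar q_a(1-s\varepsilon_\omega),\qquad \mathbb E[Y\mid X_a]=\frac{c\,\varepsilon_\omega}{1-s\varepsilon_\omega}.$$
Both kinds of bandit satisfy Assumption 1 for all $\sigma_a\ge1$. In the perturbed bandit,
$$|q_a(X_a)/\bar q_a-1|=s,\qquad|\theta_a(X_a)-\mu_a|\le c,\qquad\theta_a=\mu_a+\frac{cs}{2(1-s^2)}\ge\mu_a+\frac{cs}2. \tag{1}$$

For $y=\pm1$, one has $\mathbb P[C_a=1,Y=y\mid X_a]=\frac12\bar q_a(1-s\varepsilon_\omega+cy\varepsilon_\omega)$. The likelihood ratio of one observation against the baseline is therefore
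$$\ell_\omega=1+\varepsilon_\omega\chi,\qquad \chi:=C_a(cY-s)+(1-C_a)\frac{\bar q_as}{1-\bar q_a}.$$
Here $|\chi|\le1/2$, and $\chi$ does not depend on $j$. Under the baseline,
$$J:=\mathbb E[\chi^2]\ge\underline q_a(c^2+s^2).$$
To define $\ell_\omega$ on arbitrary data, read $Y$ as the sign of the observed reward minus the first covariate. For each arm, let $\mathsf{LR}_{\omega,n}:=\prod_{i\le n}\ell_\omega(O_{a,i})$.

**Learners.** Put $\Lambda_\omega:=8(jkl)^2/\delta$, so that $\sum_\omega\Lambda_\omega^{-1}\le\delta/8$. Given $H\ge1$, say that $\omega$ is *detected* on an arm when $\mathsf{LR}_{\omega,n}\ge H\Lambda_\omega$. Both learners start with $\hat q\equiv\bar q_a$ and with $\hat\theta(x)$ equal to the first coordinate of $x$. They update at most once per arm, at the first detection, with ties broken in a fixed order.

- $\mathcal L_1$ uses $H=1$. It sets $\hat q=\bar q_a(1-s\varepsilon_\omega)$ and never changes $\hat\theta$.
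- $\mathcal L_2$ uses $H=A$. It updates $\hat q$ in the same way and adds $c\varepsilon_\omega/(2-2s\varepsilon_\omega)$ to $\hat\theta$.

Call a detection *false* if $\varepsilon_\omega$ is independent of $(C_a,R_a)$. For such an $\omega$, the process $\mathsf{LR}_{\omega,n}$ is a nonnegative martingale with mean one. By Ville's (1939) inequality, such a martingale ever reaches a level $x$ with probability at most $1/x$. Hence, for each arm of every bandit used below,
$$\mathbb P[\text{a false detection ever occurs}]\le\frac{\delta}{8H}. \tag{2}$$

The next lemma finds a perturbation that the policy cannot reliably notice within $N/16$ pulls, but that the learner identifies within $N$ pulls.

**Lemma SA-2.** Fix a policy, a baseline $\nu^\mu$, an arm $a$, and integers $k,l\ge2$ and $N$ such that
$$\underline q_aN(c^2+s^2)\ge64\ln(Hkl/\delta). \tag{3}$$
Suppose that $\mathbb P_{\nu^\mu}[T_a\le n]\ge3/4$ for an integer $n\le N/16$. Then there is $\omega=(j,k,l)$ such that, under $\nu^{\mu,a,\omega}$:

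(i) $\mathbb P[T_a\le n]\ge1/4$;

(ii) with probability at least $1-\delta/4$, the index $\omega$ is detected within the first $N$ observations of arm $a$, and no other index is ever detected on that arm.

The last lemma extracts budgets from an arbitrary policy.

**Lemma SA-3.** Let $Q_0$ be the worst-case regret of a policy over the baseline bandits. There are $\beta_1,\dots,\beta_A>0$ with $\sum_a\beta_a\le17Q_0$ and the following property. For every $a$ and $\Delta\in(0,1/2]$, some baseline with $\mu_a=-\Delta$ satisfies $\mathbb P[T_a\le\beta_a/\Delta]\ge3/4$.

## SA2 Proofs

### SA2.1 Proof of Lemma 1

Drop the subscript $a$, condition on $\mathcal F_{i_0}$, and relabel $I$ as $\{1,\dots,n\}$. A bar denotes an average over $I$. Put
$$h_i=\frac{q(X_i)}{\hat q_i(X_i)},\qquad g_i=\theta(X_i)-\hat\theta_i(X_i)\in[-2,2],\qquad U_i=W_i\big(R_i-\hat\theta_i(X_i)\big).$$
Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $X_i$. Assumption 1 and $\hat q_i\ge\underline q$ give
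$$\mathbb E[W_i\mid\mathcal G_i]=h_i,\qquad\mathbb E[W_i^2\mid\mathcal G_i]\le vh_i,$$
$$\mathbb E[U_i\mid\mathcal G_i]=h_ig_i,\qquad\mathbb E[U_i^2\mid\mathcal G_i]\le(\sigma^2+4)h_i/\underline q\le5vh_i .$$

Define $G=\max\{n,\sum_ih_i\}$ and $\hat G=\max\{n,\sum_iW_i\}$. Let $\lambda=\sum_ih_ig_i/G\in[-2,2]$ and $\hat\lambda=\mathrm{clip}_2(\sum_iU_i/\hat G)$. Then
$$\widehat R(I)-\theta=\big(\overline{\theta(X)}-\theta\big)+(\hat\lambda-\lambda)+(\lambda-\bar g).$$

*Bias.* If $\bar h\le1$, then $\lambda-\bar g=\overline{(h-1)g}$. If $\bar h>1$, then $\lambda-\bar g=\overline{(h-\bar h)g}/\bar h$, and $\overline{(h-\bar h)^2}\le\overline{(h-1)^2}$. In both cases, Cauchy–Schwarz gives $|\lambda-\bar g|\le\mathsf{Err}^q(I)\mathsf{Err}^\theta(I)$.

*Noise.* Let $M_j=\sum_{i\le j}(U_i-h_ig_i)$ and $M'_j=\sum_{i\le j}(W_i-h_i)$, so that $|G-\hat G|\le|M_n'|$. If $\hat\lambda>\lambda$, then $\hat\lambda>-2$ and hence $\hat\lambda\hat G\le\sum_iU_i$. It follows that
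$$G(\hat\lambda-\lambda)=\hat\lambda(G-\hat G)+\hat\lambda\hat G-\sum_ih_ig_i\le2|M_n'|+|M_n| .$$
The case $\hat\lambda<\lambda$ is symmetric. The first claim therefore holds with
$$\xi:=|\overline{\theta(X)}-\theta|+\frac{|M_n|+2|M'_n|}{G}.$$

The variables $G_j=\max\{n,\sum_{i\le j}h_i\}$ are nondecreasing, and $G_j$ is $\mathcal G_j$-measurable. Thus
$$\mathbb E\Big[\frac{M_j^2}{G_j^2}\,\Big|\,\mathcal G_j\Big]\le\frac{M_{j-1}^2}{G_{j-1}^2}+\frac{5vh_j}{G_j^2},\qquad\sum_{j\le n}\frac{h_j}{G_j^2}\le\int_0^\infty\frac{dx}{\max\{n,x\}^2}=\frac2n .$$
This gives $\mathbb E[M_n^2/G^2]\le10v/n$, and likewise $\mathbb E[M_n'^2/G^2]\le2v/n$. Since $\mathbb V[\theta(X)]\le1\le v$, Minkowski's inequality yields $\|\xi\|_2\le(1+\sqrt{10}+2\sqrt2)\sqrt{v/n}\le7\sqrt{v/n}$. ∎

### SA2.2 Proof of Lemma SA-1

Fix $a$ and $k$, and drop the subscript $a$. Let $\rho_1,\dots,\rho_m$ be the error products of the groups in block $k$. Let $\xi_1,\dots,\xi_m$ be the corresponding variables from Lemma 1, and let $Z_k$ be the $2p$-th largest of them.

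By Cauchy–Schwarz, the average of the $\rho_j$ is at most $\rho:=\mathsf{Err}^q(n_k)\mathsf{Err}^\theta(n_k)$. So at most $m/4=2p$ groups have $\rho_j>4\rho$, and at most $2p-1$ have $\xi_j>Z_k$. More than half of the group estimates are therefore within $4\rho+Z_k$ of $\theta$, and so is any median. After projection, the error is at most
$$\min\{2,4\rho+Z_k\}\le4\min\{1,\rho\}+Z_k .$$
This proves the first claim.

Given the preceding groups, Chebyshev's inequality bounds the probability that $\xi_j>z$ by $392pv/(n_kz^2)$. Also, $\binom{8p}{2p}\le(4e)^{2p}$ and $4e\cdot392<4300$. A union bound over sets of $2p$ groups gives
$$\mathbb P[Z_k>z]\le(\tau_k/z)^{4p},\qquad\tau_k:=\sqrt{\kappa/n_k}.$$
Integrating, $\mathbb E(Z_k/\tau_k)^p\le4/3$ and $\mathbb E(Z_k/\tau_k)^{3p}\le4$. Since $(z-y)_+\le\min\{z,4z^3/(27y^2)\}$ for $z\ge0$,
$$\|(Z_k-y)_+\|_p\le\tfrac43\min\{\tau_k,\ \tau_k^3/y^2\}.$$
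With $f(x)=\min\{x^{1/2},x^{-1/2}\}$, this implies
$$\|(Z_k-b/n_k)_+\|_p\le\frac{4\kappa}{3b}f\Big(\frac{\kappa n_k}{b^2}\Big),\qquad\|n_k(Z_k-y)_+\|_p\le\frac{4\kappa}{3y}f\Big(\frac{n_ky^2}{\kappa}\Big).$$
For every $x>0$, one has $\sum_kf(2^kx)\le2/(1-2^{-1/2})<7$. Bounding each supremum by a sum and applying Minkowski's inequality finishes the proof. ∎

### SA2.3 Proof of Theorem 1

Write $\Gamma_t=\Gamma(\mathbf b(t))$, which is nonincreasing, and $b_a=b_a(T)$. If $\Gamma_T=1$, the claim follows from $\mathsf{Regret}_T\le2T$. Assume that $\Gamma_T<1$. Then $b_a>L$ for all $a$, so initialization costs at most $4mA\le64\sum_ab_a$.

*The best arm.* Let $\star$ denote an optimal arm. For $t\ge1$, define
$$V_t:=\min\Big\{2,\ 4\eta_\star(b_\star(t))+\sup_k\big(Z_{\star,k}-b_\star(t)/n_k\big)_+\Big\}.$$
This sequence is nonincreasing, and $\|V_t\|_p\lesssim\Gamma_t$ by Lemma SA-1.

Work on $\mathcal E$ and consider a round $t$ after initialization, with $k=k_\star(t)$. The bonus of $\star$ is at least $5b_\star(t)/n_k$, while $r_\star(n_k)\le\eta_\star(b_\star(t))+b_\star(t)/n_k$. Also, $\widehat R_{\star,k}\ge\theta_\star-2$. By Lemma SA-1, the index of $\star$ is therefore at least $\theta_\star-V_t$.

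*The other arms.* Suppose that $a$ is pulled after initialization, for the last time in round $t\le T$, and let $k=k_a(t)$. Comparing the indices in that round gives
$$\Delta_a\le V_t+4\eta_a(b_a)+\frac{4b_a}{n_k}+Z_{a,k}+\frac{20b_a}{P_a(t)} .$$
Put $y_a=\kappa_a/b_a$ and $S_a=\sup_kn_k(Z_{a,k}-y_a)_+$. Lemma SA-1 gives $\|S_a\|_p\le10b_a$. Multiply the last display by $T_a=P_a(t)+1\le\min\{4n_k,2P_a(t)\}$. Since $V$ is nonincreasing,
$$\Delta_aT_a\le\sum_{t'\le T:\,A_{t'}=a}V_{t'}+T_a\big(4\eta_a(b_a)+y_a\big)+56b_a+4S_a .$$

*Final bound.* Summing over arms and adding the initialization cost shows that, on $\mathcal E$,
$$\mathsf{Regret}_T\le\Xi:=\sum_{t\le T}V_t+T\max_a\big(4\eta_a(b_a)+y_a\big)+120\sum_ab_a+4\sum_aS_a .$$
Because $\Gamma_T<1$, the second term is $\lesssim T\Gamma_T\le\sum_t\Gamma_t$. Minkowski's inequality gives $\|\Xi\|_p\lesssim\sum_ab_a+\sum_t\Gamma_t$. Markov's inequality gives $\mathbb P[\Xi>e\|\Xi\|_p]\le e^{-p}\le\delta/2$. A union bound with the complement of $\mathcal E$ completes the proof. ∎

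### SA2.4 Proof of Corollary 1

Let $v=\sigma^2/\underline q$, so that each budget equals $b(t)=\sqrt{Lvt/A}$. Then $Ab(T)=\sqrt{ATLv}$ and $\sum_{t\le T}Lv/b(t)\le2\sqrt{ATLv}$. Theorem 1 gives the claim with $\mathsf{Rem}_T=\sum_{t\le T}\max_a\eta_a(b(t))$.

If $\alpha\ge1/2$, then $\eta_a(b)\le\sup_{x\ge0}(Dx-bx^2)=D^2/(4b)$. Summing over $t$ gives the explicit bound.

For the other two bounds, decrease $\alpha$ if necessary so that $\alpha<1$. The inequality $Dn^{-\alpha}>b/n$ forces $n>(b/D)^{1/(1-\alpha)}$, and hence
$$\eta_a(b)\le D^{1/(1-\alpha)}\,b^{-\alpha/(1-\alpha)} . \tag{4}$$
Thus $\mathsf{Rem}_T=O(\sum_{t\le T}t^{-\alpha/(2-2\alpha)})$, which gives both statements. ∎

### SA2.5 Proof of Lemma SA-2

Let the subscript $0$ refer to $\nu^\mu$, and let $E=\{T_a\le n\}$. This event says that the $(n+1)$th pull of $a$ does not occur by round $T$. It is determined by $O_{a,1},\dots,O_{a,n}$, the observations of the other arms, and the seed. Its probability under $\nu^{\mu,a,\omega}$ is therefore $\mathbb E_0[\mathbf 1_E\,\mathsf{LR}_{\omega,n}]$.

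Let $M=\lceil e^{NJ/16}\rceil$, and let $\overline{\mathsf{LR}}$ be the average of $\mathsf{LR}_{(j,k,l),n}$ over $j\le M$. Independence of the signs gives $\mathbb E_0[\ell_{(j,k,l)}\ell_{(j',k,l)}]=1+J\mathbf 1[j=j']$. Hence
$$\mathbb V_0[\overline{\mathsf{LR}}]=\frac{(1+J)^n-1}{M}\le1 .$$
Since $\mathbb V_0[\mathbf 1_E]\le1/4$, Cauchy–Schwarz gives $\mathbb E_0[\mathbf 1_E\overline{\mathsf{LR}}]\ge3/4-1/2$. So (i) holds for some $j\le M$. Fix the corresponding $\omega$.

For $|x|\le1$, one has $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$. Under the perturbed bandit, therefore,
$$\mathbb E[\ell_\omega^{-1/2}]=\mathbb E_0[\ell_\omega^{1/2}]\le e^{-J/8}.$$
Now apply Markov's inequality, the bound $j\le2e^{NJ/16}$, and (3):
$$\mathbb P[\mathsf{LR}_{\omega,N}<H\Lambda_\omega]\le\sqrt{H\Lambda_\omega}\,e^{-NJ/8}\le\sqrt{\frac{32H}\delta}\,kl\,e^{-NJ/16}\le\sqrt{\frac{32H}\delta}\,kl\Big(\frac{\delta}{Hkl}\Big)^4\le\frac\delta8 .$$
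A detection of any other index is false, so (2) completes the proof of (ii). ∎

### SA2.6 Proof of Lemma SA-3

First, $Q_0>0$. Indeed, some arm is chosen in round one with probability at most $1/2$. If its mean is $0$ and all other means are $-1/2$, the regret is at least $1/2$ with probability at least $1/2$.

Let $u_a(\mu)$ be the smallest integer $n\ge0$ with $\mathbb P_{\nu^\mu}[T_a\le n]\ge3/4$. Then $\mathbb P_{\nu^\mu}[T_a\ge u_a(\mu)]\ge1/4$. The event $F=\{\mathsf{Regret}_T\le Q_0\}$ has probability at least $7/8$, so $\mathbb E[T_a\mathbf 1_F]\ge u_a(\mu)/8$. Consequently,
$$\sum_a|\mu_a|\,u_a(\mu)\le8\,\mathbb E[\mathsf{Regret}_T\mathbf 1_F]\le8Q_0\qquad\text{for every baseline}. \tag{5}$$

Define
$$\beta_a^0:=\sup_{\Delta\in(0,1/2]}\ \min_{\mu:\,\mu_a=-\Delta}\Delta\,u_a(\mu).$$
The minimum exists because $u_a$ is integer valued. Fix an arm $a'$ and arbitrary gaps $(\Delta_a)_{a\ne a'}$ in $(0,1/2]$. Apply (5) to the baseline with $\mu_{a'}=0$ and $\mu_a=-\Delta_a$ otherwise, and bound each term below by the corresponding minimum. Taking suprema over the gaps separately gives $\sum_{a\ne a'}\beta_a^0\le8Q_0$.

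Using two different arms $a'$ yields $\sum_a\beta_a^0\le16Q_0$. The numbers $\beta_a=\beta_a^0+Q_0/A$ have the required properties. ∎

### SA2.7 Proof of Theorem 2

Take $\beta_a$ from Lemma SA-3 and set $b_a=2^{11}\beta_a$. These budgets do not depend on $(\sigma,r)$. Fix any $(\sigma,r)$ and let $Q=\overline{\mathsf{Regret}}_T(\pi;\mathcal C(\sigma,r))$.

Under $\mathcal L_1$, the fit $\hat\theta$ is exact on every baseline arm, so the error product of such an arm is zero. All baselines thus belong to $\mathcal C(\sigma,r)$. Hence $Q\ge Q_0$ and $\sum_ab_a\lesssim Q$. It remains to show, for each arm $a$, that
$$T\min\{1,Lv_a/b_a\}\lesssim Q\qquad\text{and}\qquad T\eta_a(b_a)\lesssim Q .$$

*Step 1: reduction.* Given $\Delta\in(0,1/2]$, let $n=\lfloor\beta_a/\Delta\rfloor$ and take the baseline supplied by Lemma SA-3. Suppose that some $\nu'\in\mathcal C(\sigma,r)$ differs from it only on arm $a$, has $\theta_a\ge\Delta$, and satisfies $\mathbb P_{\nu'}[T_a\le n]>\delta$. The other arms have means at most zero, so $Q\ge(T-n)\Delta\ge T\Delta-\beta_a$. Therefore
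$$T\Delta\le18Q . \tag{6}$$

*Step 2: noise.* Take $\Delta=\min\{1/4,Lv_a/b_a\}$ and $u=8\Delta^2/\sigma_a^2\le1/2$. Obtain $\nu'$ by replacing each reward of arm $a$ by $\mu_a+2\Delta/u$, independently with probability $u$.

The new mean is $\Delta$, and the variance is at most $1/4+4\Delta^2/u\le\sigma_a^2$. Every detection on arm $a$ is false, so by (2) its $\hat q$ stays exact with probability at least $1-\delta/8$. Thus $\nu'\in\mathcal C(\sigma,r)$.

Let $S=\sum_{i\le n}C_{a,i}$. Given the baseline data, the first $n$ observations of arm $a$ are unaltered with probability at least $(1-u)^S\ge e^{-2uS}$. By Markov's inequality, $S\le4\bar q_an$ with probability at least $3/4$. Intersecting this event with $\{T_a\le n\}$ under the baseline gives
$$\mathbb P_{\nu'}[T_a\le n]\ge\tfrac12e^{-8u\bar q_an},\qquad 8u\bar q_an\le\frac{256\,\Delta\beta_a}{3v_a}\le\frac L2 .$$
This probability is at least $\sqrt\delta/2>\delta$, so (6) proves the first bound.

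*Step 3: nuisance errors.* Write $\eta=\eta_a(b_a)\le1$. If $\eta\le2^{12}Lv_a/b_a$, the second bound follows from Step 2. Otherwise, choose $N$ with $r_a(N)-b_a/N\ge\eta/2$ and put $\rho=r_a(N)$. Then $\eta/2\le\rho\le1$ and $N\ge b_a/\rho$.

Take $k=2$, and choose $l\ge2$ with $s=2^{-l}\in(\rho/8,\rho/4]$. Set $\Delta=cs/4>\rho/128$. Then
$$n\le\frac{128\beta_a}{\rho}=\frac{b_a}{16\rho}\le\frac N{16}.$$
The case assumption gives $\underline q_ab_a\ge2^{12}L$. Since $l\le8/\rho$ and $L\ge\ln8$, one also has $\ln(2l/\delta)\le4L/\rho$. Hence
$$\underline q_aNc^2\ge\frac{\underline q_ab_a}{16\rho}\ge\frac{256L}\rho\ge64\ln(2l/\delta),$$
which verifies (3) with $H=1$.

Let $\nu'$ be the bandit given by Lemma SA-2. It has $\theta_a\ge\Delta$ by (1), and $\mathbb P_{\nu'}[T_a\le n]\ge1/4>\delta$. On the event in part (ii) of that lemma, $\hat q$ equals $\bar q_a$ until the detection and is exact from pull $N+1$ on. By (1), the error product at $n'$ is then at most $cs\le\rho\le r_a(n')$ for $n'\le N$, and it is zero for $n'\ge N$.

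Thus $\nu'\in\mathcal C(\sigma,r)$, and (6) gives $T\eta\le256\,T\Delta\lesssim Q$. ∎

### SA2.8 Proof of Theorem 3

Let $V=\sum_av_a$, and let $B$ be the maximum in the definition of $\Psi_T$.

*Lower bound.* By Theorem 2, it suffices to show that $\Phi_T(\mathbf b;\sigma,r)\gtrsim\Psi_T(\sigma,r)$ for every $\mathbf b$. This is clear if $\Gamma:=\Gamma(\mathbf b)=1$. Otherwise $b_a\ge Lv_a/\Gamma$, so
$$\Phi_T\ge LV/\Gamma+T\Gamma\ge2\sqrt{TLV}.$$
Also, $nr_a(n)\le b_a+n\Gamma$ for all $a$ and $n$. Summing over a maximizing allocation gives $B\le\Phi_T$.

*Upper bound.* Put $y=2B/T$ and $b_a'=\sup_nn(r_a(n)-y)_+$. For $n\ge T$, one has $r_a(n)\le r_a(T)\le B/T\le y$. So whenever $b_a'>0$, the supremum is attained at some $n_a\le T$ with $r_a(n_a)>y$. Set $n_a=0$ when $b'_a=0$.

I claim that $\sum_an_a\le T$. If not, some subset of the $n_a$ has a sum in $[T/2,T]$: take a single term that is at least $T/2$ or, if there is none, add terms until the sum first reaches $T/2$. That subset gives $B>yT/2=B$, a contradiction. It follows that $\sum_ab_a'\le\sum_an_ar_a(n_a)\le B$.

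Now take $b_a=b_a'+v_a\sqrt{TL/V}$. Then $\eta_a(b_a)\le y$ and $Lv_a/b_a\le\sqrt{LV/T}$, so $\Phi_T\le3B+2\sqrt{TLV}$. Theorem 1 and the bound $\mathsf{Regret}_T\le2T$ complete the proof. ∎

### SA2.9 Proof of Theorem 4

Part (a) follows from Theorem 1 and (4), with $r_a(n)=n^{-\alpha}$.

For (b) and (c), use $\mathcal L_2$. By (2) with $H=A$, no arm has a false detection with probability at least $1-\delta/8$. Every baseline therefore belongs to every class $\mathcal C[\alpha_q,\alpha_\theta]$.

Fix a target class, let $Q$ be the worst-case regret on it, and fix an arm $a$. For an integer $N$, choose powers of two
$$c\in\big(\tfrac18N^{-\alpha_\theta},\tfrac14N^{-\alpha_\theta}\big],\qquad s\in\big(\tfrac18N^{-\alpha_q},\tfrac14N^{-\alpha_q}\big],$$
and set $\Delta=cs/4>N^{-\alpha}/256$. Condition (3) holds for large $N$, because $N(c^2+s^2)\ge2Ncs\ge N^{1-\alpha}/32$ while $kl=O(\ln^2N)$.

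Suppose that a baseline with $\mu_a=-\Delta$ satisfies $\mathbb P[T_a\le n]\ge3/4$ for some integer $n\le N/16$. Consider the bandit given by Lemma SA-2. With probability at least $1-3\delta/8$, both fits are exact on the other arms, and the errors on arm $a$ are at most $s$ and $c$ and vanish after pull $N$. This bandit thus belongs to the target class. It has $\theta_a\ge\Delta$ and $\mathbb P[T_a\le n]>\delta$, so
$$Q\ge(T-n)\Delta . \tag{7}$$

*Part (b).* Here $Q_0=O(T^\gamma)$, so Lemma SA-3 gives $\beta_a\le KT^\gamma$ for a constant $K$. Take $N=\lceil(2^{12}KT^\gamma)^{1/(1-\alpha)}\rceil$ and $n=\lfloor\beta_a/\Delta\rfloor$. Then $n\le256KT^\gamma N^\alpha\le N/16$. Since $\beta_a\le17Q$, inequality (7) gives
$$18Q\ge T\Delta=\Omega\big(T^{1-\alpha\gamma/(1-\alpha)}\big).$$

*Part (c).* Enlarge $w_T$ if necessary so that $w_T\ge\ln T$. Take $N=\lceil(2^{20}w_T)^{1/(1-2\alpha)}\rceil$ and $n=\lfloor w_T/\Delta^2\rfloor$. Then $n\le2^{16}w_TN^{2\alpha}\le N/16$. Both $N$ and $1/\Delta$ are $(\ln T)^{O(1)}$, so (7) proves the claim.

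*The claim in Remark 2.* The argument for (b) also applies with $\alpha_\theta=0$ and $c=1/4$, for the variant of $\mathcal L_2$ that never updates $\hat\theta$. Taking $\gamma=1-\alpha_q$ rules out regret $o(T^{1-\alpha_q})$. These bandits have bounded rewards. On the event used above, the root mean squared error of $\hat q$ over the first $n$ pulls is at most $s\min\{1,\sqrt{N/n}\}\le n^{-\alpha_q}$ when $\alpha_q<1/2$. They therefore also meet the rate condition as measured in Palomba (2025). ∎
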